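\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{A Short Convergence Proof for the Nonnested Augmented Subspace Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error estimates of Dang, Xie, Zhao and Zhou for the nonnested
augmented subspace method and its multilevel correction scheme. The assumptions are those used in the
original proof. In particular, the coarse space is fine enough, the linear solver is contractive, and each step
returns the discrete eigenpair that corresponds to the target, the others being separated from it by a gap.
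For an eigenfunction of unit energy, multiplication by the eigenvalue is the inversion in the unit sphere of $L^2$.
This observation removes the need for an eigenvalue error estimate, for a spectral estimate in the energy norm
and for an absorption argument. It also gives smaller constants.

\vskip0.3cm {\bf Keywords.} Eigenvalue problem, augmented subspace method, nonnested spaces,
multilevel correction, inversion in a sphere.

\vskip0.2cm {\bf AMS subject classifications.} 65N30, 65N25, 65N15.
\end{abstract}

\section{Introduction}
Large eigenvalue problems arise throughout scientific computing, and one would like to solve them at the
cost of linear boundary value problems. Multilevel correction methods \cite{LinXie,Xie,XZO,XXZ} approach this
goal by alternating two operations: a linear solve on a fine mesh, and a small eigenvalue problem on a coarse space
augmented by the result of that solve. When the coefficient jumps across curved interfaces, meshes fitted to the
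interfaces are in general not nested. Dang, Xie, Zhao and Zhou \cite{DXZZ} extended the method to this situation.
Their main result \cite[Theorem 3.1]{DXZZ} bounds the error after one step with explicit constants,
and their multilevel estimate \cite[Theorem 4.1]{DXZZ} follows by iteration.

The difficulty in this result is to bound $\lambda u-\bar\lambda\bar u$ in $L^2$, where $(\lambda,u)$ is an exact
eigenpair and $(\bar\lambda,\bar u)$ is its Galerkin approximation. Both \cite{DXZZ} and \cite{XXZ} take this bound,
together with the quasi-optimality of $\bar u$, from Xie, Zhang and Owhadi \cite[Lemmas 3.3 and 3.4]{XZO}.
That route consists of five steps:
\begin{enumerate}
\item[(i)] an $L^2$ estimate for the spectral projection of $u$;
\item[(ii)] a second estimate for this projection in the energy norm;
\item[(iii)] an $L^2$ estimate for the normalized eigenfunction $\bar u$;
\item[(iv)] an estimate of $\bar\lambda-\lambda$ through the Rayleigh quotient;
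\item[(v)] an absorption argument for the energy error of $\bar u$.
\end{enumerate}
The later analysis in \cite{DWXZ} obtains a second order rate from (i) and (ii). It assumes nested spaces and exact
linear solves and measures the error through spectral projections, so it does not contain the theorem of \cite{DXZZ}.

Our purpose is to prove that theorem with (i) as the only spectral estimate. An eigenfunction of unit energy
satisfies $\lambda u=u/\|u\|_{L^2}^2$, and the same is true of a discrete one. Thus the quantity to be bounded is
a distance between inverted points, for which every real inner product space has the exact formula
\begin{equation}\label{Inversion}
\left\|\frac{x}{\|x\|^2}-\frac{y}{\|y\|^2}\right\|=\frac{\|x-y\|}{\|x\|\,\|y\|},\qquad x,y\neq0.
\end{equation}
(The square of each side is $\|x\|^{-2}+\|y\|^{-2}-2(x,y)\|x\|^{-2}\|y\|^{-2}$.)
One application of \eqref{Inversion} and the monotonicity of a quadratic polynomial replace (ii)--(iv).
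The resulting bound is in terms of the best approximation error, so (v) is not needed either.

Formula \eqref{Inversion} is classical, and is familiar from the proof of Ptolemy's inequality. We are not aware
of an earlier use of it in this analysis. Step (i) is also known. It rests on an identity of Strang and Fix
\cite[Lemma 6.4]{StrangFix}, and versions of it can be found in \cite{Yserentant,XZO,LiuVejchodsky}.
We prove the version that we need. The algorithms and the induction over steps and levels are those of \cite{DXZZ}.

The paper is organized as follows. Section \ref{FEM} fixes the notation and proves our only lemma.
Section \ref{ASA} deduces the estimate for one augmented subspace step, and Section \ref{MCM} treats the
multilevel scheme. The last section contains concluding remarks.

\section{Finite element approximation of the eigenvalue problem}\label{FEM}
Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $\mathcal A$ be a bounded, symmetric, uniformly positive
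definite coefficient matrix, which may jump across curved interfaces. Put $V=H_0^1(\Omega)$ and
\[
a(w,v)=\int_\Omega\mathcal A\nabla w\cdot\nabla v\,dx,\qquad b(w,v)=\int_\Omega wv\,dx,
\]
with associated norms $\|\cdot\|_a$ and $\|\cdot\|_b$. Throughout, $(\lambda,u)$ is a fixed solution of
\begin{equation}\label{Exact}
a(u,v)=\lambda b(u,v)\quad\forall v\in V,\qquad \|u\|_a=1.
\end{equation}
In particular $\|u\|_b^2=1/\lambda$. The smallest eigenvalue is denoted by $\lambda_1$, so that $\lambda_1\le\lambda$
and $\|v\|_b\le\lambda_1^{-1/2}\|v\|_a$ for $v\in V$.

Let $W\subset V$ be a finite element space or any other finite-dimensional subspace, and let $\mathcal P_W$ be the
$a$-orthogonal projection onto $W$. Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$, and set
\[
\delta(w,W)=\|w-\mathcal P_Ww\|_a,\qquad \eta_a(W)=\sup_{\|f\|_b=1}\delta(Tf,W).
\]
Note that $\delta(u,W)\le1$ and that $\eta_a(W)$ does not increase when $W$ is enlarged.

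We use two standard facts about linear problems. First, $p=u-\mathcal P_Wu$ satisfies
$\|p\|_b^2=a(Tp-\mathcal P_WTp,p)\le\eta_a(W)\|p\|_b\|p\|_a$, which gives the Aubin--Nitsche estimate
\begin{equation}\label{Duality}
\|u-\mathcal P_Wu\|_b\le\eta_a(W)\,\delta(u,W).
\end{equation}
Second, suppose that $w\in W$ solves $a(w,v)=b(f,v)$ for all $v\in W$. Then $z=\mathcal P_Wu-w$ satisfies
$\|z\|_a^2=b(\lambda u-f,z)\le\lambda_1^{-1/2}\|\lambda u-f\|_b\|z\|_a$, and hence
\begin{equation}\label{Source}
\|u-w\|_a\le\delta(u,W)+\lambda_1^{-1/2}\|\lambda u-f\|_b.
\end{equation}

The discrete eigenpairs $(\bar\lambda_j,\bar u_j)\in\mathbb R\times W$, $1\le j\le\dim W$, are given by
\begin{equation}\label{Discrete}
a(\bar u_j,v)=\bar\lambda_jb(\bar u_j,v)\quad\forall v\in W,\qquad a(\bar u_j,\bar u_k)=\delta_{jk}.
\end{equation}
The $\bar u_j$ are also $b$-orthogonal, and $\|\bar u_j\|_b^2=1/\bar\lambda_j$. As in \cite{DXZZ}, we fix a lower bound
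$\delta_\lambda>0$ for the gap. We say that $(\bar\lambda_i,\bar u_i)$ \emph{matches} $(\lambda,u)$ if
\begin{equation}\label{Match}
\Big|\frac1\lambda-\frac1{\bar\lambda_j}\Big|\ge\delta_\lambda\quad\text{for all }j\ne i,
\qquad\text{and}\qquad a(u,\bar u_i)\ge0.
\end{equation}
The second condition is only a choice of sign. Put $M_\lambda=\max\{\lambda,1/\delta_\lambda\}$.

\begin{lemma}\label{Key}
If $(\bar\lambda_i,\bar u_i)$ matches $(\lambda,u)$ and $2M_\lambda\eta_a(W)\le\sqrt\lambda$, then
\[
\|\lambda u-\bar\lambda_i\bar u_i\|_b\le2M_\lambda\,\eta_a(W)\,\delta(u,W).
\]
\end{lemma}
\begin{proof}
Let $c_j=a(u,\bar u_j)=\lambda b(u,\bar u_j)$, $c=c_i\in[0,1]$, $y=c\bar u_i$ and
$p=u-\mathcal P_Wu=u-\sum_jc_j\bar u_j$. The functions $u-y$ and $p$ differ by an element of
$Z={\rm span}\{\bar u_j:j\ne i\}$, so they have the same component $b$-orthogonal to $Z$. For $j\neq i$,
\[
\lambda b(u-y,\bar u_j)=c_j,\qquad b(p,\bar u_j)=\Big(\frac1\lambda-\frac1{\bar\lambda_j}\Big)c_j.
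\]
Thus each of these mutually $b$-orthogonal components of $\lambda(u-y)$ is at most $M_\lambda$ times as long as
the corresponding component of $p$. Together with \eqref{Duality}, this gives
\begin{equation}\label{Projection}
\lambda\|u-y\|_b\le M_\lambda\|p\|_b\le M_\lambda\,\eta_a(W)\,\delta(u,W).
\end{equation}
The right side is at most $\sqrt\lambda/2=\lambda\|u\|_b/2$. Hence $\|y\|_b\ge\|u\|_b/2$, and in particular $c>0$.

The polynomial $\|\lambda u-t\bar\lambda_i\bar u_i\|_b^2=\lambda+\bar\lambda_i(t^2-2ct)$ increases for $t\ge c$.
Comparing $t=1$ with $t=1/c$ and using \eqref{Inversion}, we obtain
\[
\|\lambda u-\bar\lambda_i\bar u_i\|_b
\le\Big\|\lambda u-\frac{\bar\lambda_i\bar u_i}{c}\Big\|_b
=\Big\|\frac{u}{\|u\|_b^2}-\frac{y}{\|y\|_b^2}\Big\|_b
=\frac{\|u-y\|_b}{\|u\|_b\|y\|_b}\le2\lambda\|u-y\|_b.
\]
The assertion now follows from \eqref{Projection}.
\end{proof}

\section{Augmented subspace algorithm}\label{ASA}
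Let $V_H,V_h\subset V$ be a coarse and a fine finite element space. No inclusion between them is assumed.
Fix $0\le\theta<1$. One step of the method of \cite{DXZZ} is as follows.

\begin{algorithm}[Augmented subspace step]\label{Step}
The input is a pair $(\lambda_h^{(\ell)},u_h^{(\ell)})\in\mathbb R\times V$.
\begin{enumerate}
\item Let $\widehat u_h\in V_h$ be the solution of
$a(\widehat u_h,v)=\lambda_h^{(\ell)}b(u_h^{(\ell)},v)$ for all $v\in V_h$. Compute $\widetilde u_h\in V_h$ with
\begin{equation}\label{Solver}
\|\widehat u_h-\widetilde u_h\|_a\le\theta\|\widehat u_h-u_h^{(\ell)}\|_a.
\end{equation}
\item Solve \eqref{Discrete} on $V_{H,h}=V_H+{\rm span}\{\widetilde u_h\}$, and select one of its eigenpairs as the
output $(\lambda_h^{(\ell+1)},u_h^{(\ell+1)})$.
\end{enumerate}
\end{algorithm}

In \cite{DXZZ} the eigenfunction with the largest component along $\widetilde u_h$ is selected.
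The proof there applies \cite[Lemma 2.1 and Corollary 2.1]{DXZZ} to this pair with the gap $\delta_\lambda$, and so
assumes that it matches $(\lambda,u)$. We state this assumption explicitly; Remark \ref{Selection} shows that it
cannot be omitted. The constants of \cite[Theorem 3.1]{DXZZ} are
\begin{gather*}
\bar C_\lambda=2\lambda\Big(1+\frac1{\lambda_1\delta_\lambda}\Big)
+\bar\lambda_{i,H}\sqrt{1+\frac{\eta_a^2(V_H)}{\lambda_1\delta_\lambda^2}},\qquad
\bar D_\lambda=\frac{\bar C_\lambda}{\sqrt{\lambda_1}},\\
\bar\gamma=\frac{\theta+(1+\theta)\bar D_\lambda\eta_a(V_H)}{1-\bar D_\lambda\eta_a(V_H)},\qquad
\bar\zeta=\frac{1+\theta}{1-\bar D_\lambda\eta_a(V_H)},
\end{gather*}
where $\bar\lambda_{i,H}$ is the $i$-th smallest eigenvalue on $V_H$ and $i$ is the index of the selected eigenvalue.
The last two constants are finite and positive only if $\bar D_\lambda\eta_a(V_H)<1$, so this condition is implicit
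in that theorem. The theorem itself is the last assertion of the following one.

\begin{theorem}\label{Main}
Let $C\ge2M_\lambda$ and $q:=C\eta_a(V_H)/\sqrt{\lambda_1}<1$. Suppose that the input of Algorithm \ref{Step} satisfies
\begin{equation}\label{Input}
\|\lambda u-\lambda_h^{(\ell)}u_h^{(\ell)}\|_b\le C\eta_a(V_H)\|u-u_h^{(\ell)}\|_a
\end{equation}
and that the output matches $(\lambda,u)$. Then
\begin{align}
\|u-u_h^{(\ell+1)}\|_a&\le\gamma\|u-u_h^{(\ell)}\|_a+\zeta\,\delta(u,V_h),\label{Out_a}\\
\|\lambda u-\lambda_h^{(\ell+1)}u_h^{(\ell+1)}\|_b&\le C\eta_a(V_H)\|u-u_h^{(\ell+1)}\|_a,\label{Out_b}
\end{align}
where
\[
\gamma=(1+q)\big(\theta+(1+\theta)q\big),\qquad\zeta=(1+q)(1+\theta).
\]
In particular, if $\bar D_\lambda\eta_a(V_H)<1$, the statement holds with $\bar C_\lambda,\bar\gamma,\bar\zeta$
in place of $C,\gamma,\zeta$.
\end{theorem}
\begin{proof}
Since $V_H\subset V_{H,h}$, we have $2M_\lambda\eta_a(V_{H,h})\le C\eta_a(V_H)<\sqrt{\lambda_1}\le\sqrt\lambda$.
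Lemma \ref{Key} therefore gives
\[
\|\lambda u-\lambda_h^{(\ell+1)}u_h^{(\ell+1)}\|_b\le C\eta_a(V_H)\,\delta(u,V_{H,h}).
\]
This implies \eqref{Out_b}, because $u_h^{(\ell+1)}\in V_{H,h}$. By \eqref{Source} with $W=V_{H,h}$ and
$f=\lambda_h^{(\ell+1)}u_h^{(\ell+1)}$, it also implies
\begin{equation}\label{Quasi}
\|u-u_h^{(\ell+1)}\|_a\le(1+q)\,\delta(u,V_{H,h})\le(1+q)\|u-\widetilde u_h\|_a.
\end{equation}
Next, \eqref{Source} with $W=V_h$ and $f=\lambda_h^{(\ell)}u_h^{(\ell)}$, together with \eqref{Input}, gives
$\|u-\widehat u_h\|_a\le\delta(u,V_h)+q\|u-u_h^{(\ell)}\|_a$. By \eqref{Solver} and the triangle inequality,
\begin{align*}
\|u-\widetilde u_h\|_a&\le\theta\|u-u_h^{(\ell)}\|_a+(1+\theta)\|u-\widehat u_h\|_a\\
&\le\big(\theta+(1+\theta)q\big)\|u-u_h^{(\ell)}\|_a+(1+\theta)\,\delta(u,V_h).
\end{align*}
Inserting this into \eqref{Quasi} proves \eqref{Out_a}.

Finally, $\lambda\ge\lambda_1$ gives $\bar C_\lambda\ge2\lambda+2/\delta_\lambda\ge2M_\lambda$. We may thus take
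$C=\bar C_\lambda$ and $q=\bar D_\lambda\eta_a(V_H)$. Then $\gamma\le\bar\gamma$ and $\zeta\le\bar\zeta$, because
$1+q\le1/(1-q)$.
\end{proof}

\begin{corollary}\label{Many}
Let $C$ and $q$ be as in Theorem \ref{Main}. Suppose that \eqref{Input} holds for $\ell=0$ and that the outputs of
$L$ successive steps match $(\lambda,u)$. Then \eqref{Input} holds for $\ell=L$, and
\[
\|u-u_h^{(L)}\|_a\le\gamma^L\|u-u_h^{(0)}\|_a+\mu\,\delta(u,V_h),\qquad\mu:=\zeta\sum_{\ell=0}^{L-1}\gamma^\ell.
\]
\end{corollary}
\begin{proof}
Estimate \eqref{Out_b} is the hypothesis \eqref{Input} for the next step, so \eqref{Out_a} can be applied $L$ times.
\end{proof}

The next two remarks concern the hypotheses. They are not used in any proof.

\begin{remark}\label{Selection}
The largest component rule, with components measured in $a(\cdot,\cdot)$, makes the right choice once $\widetilde u_h$
is close to $u$. Let $q<1$, let $V_{H,h}$ have a matching pair $(\bar\lambda_i,\bar u_i)$, and let
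$\|u-\widetilde u_h\|_a\le1/5$. Then \eqref{Quasi}, applied to that pair, gives $\|\bar u_i-\widetilde u_h\|_a\le3/5$.
Hence $a(\widetilde u_h,\bar u_i\pm\bar u_j)\ge1-3\sqrt2/5>0$ for $j\ne i$, and the rule selects $\bar u_i$.

On the other hand, \eqref{Solver} and \eqref{Input} alone do not ensure the right choice. Fix $V_H$ and let $h\to0$.
Since $\dim V_h\to\infty$, the min-max principle provides $w_h\in V_h$, orthogonal to $V_H$ and to $u$ in both inner
products, with $\|w_h\|_a=1$ and $\|w_h\|_b\to0$. Take
\[
\lambda_h^{(\ell)}=3\lambda,\qquad
u_h^{(\ell)}=\frac{\mathcal P_{V_h}u}{3\|\mathcal P_{V_h}u\|_a}+\frac{\sqrt8}{3}w_h,\qquad
\widetilde u_h=\frac{w_h}{10}.
\]
Then $\|\lambda u-\lambda_h^{(\ell)}u_h^{(\ell)}\|_b\to0$, so $\widehat u_h\to u$ in $V$ by \eqref{Source}.
Also $\|u-u_h^{(\ell)}\|_a\to2/\sqrt3$ and $\|u-\widetilde u_h\|_a=\sqrt{1.01}$. Thus \eqref{Input} and \eqref{Solver}
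hold for small $h$ with $\theta=0.9$. The eigenfunctions on $V_{H,h}$ are those on $V_H$ together with $w_h$, and the
rule selects $\pm w_h$. The left side of \eqref{Out_b} is then at least $\|w_h\|_b^{-1}-\sqrt\lambda\to\infty$,
while the right side stays bounded.
\end{remark}

\begin{remark}
For \eqref{Out_b} alone, with $C=\bar C_\lambda$, the condition $q<1$ can be dropped if $1/\bar\lambda_i$ is the
reciprocal eigenvalue closest to $1/\lambda$, as it is in \cite[Lemma 2.1]{DXZZ}. In that case we may enlarge
$\delta_\lambda$, which does not increase $M_\lambda$, so that $\delta_\lambda\ge|1/\lambda-1/\bar\lambda_i|$.
Then $M_\lambda(\bar\lambda_i-\lambda)\le\lambda\bar\lambda_i$. In the notation of Lemma \ref{Key},
$1-c\le1-c^2=\lambda b(u,u-y)\le\sqrt\lambda\|u-y\|_b$. Since \eqref{Projection} needs no smallness assumption,
\eqref{Inversion} and $2\sqrt{\lambda\bar\lambda_i}\le\lambda+\bar\lambda_i$ give
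\[
\|\lambda u-\bar\lambda_i\bar u_i\|_b=\sqrt{\lambda\bar\lambda_i}\,\|u-\bar u_i\|_b
\le\Big(\lambda+\sqrt{\lambda\bar\lambda_i}\Big)\|u-y\|_b
\le\Big(2M_\lambda+\frac{\bar\lambda_i}2\Big)\eta_a(W)\,\delta(u,W).
\]
For $W=V_{H,h}$ the min-max principle gives $\bar\lambda_i\le\bar\lambda_{i,H}$, so the last constant is at most
$\bar C_\lambda$.
\end{remark}

\section{Multilevel correction method}\label{MCM}
Let $V_{h_1},\dots,V_{h_n}\subset V$ be finite element spaces, not necessarily nested, such that for some $\beta>0$
\begin{equation}\label{Levels}
\eta_a(V_{h_1})\le\eta_a(V_H),\qquad\delta(u,V_{h_{k-1}})\le\beta\,\delta(u,V_{h_k}),\quad k=2,\dots,n.
\end{equation}
These are the two properties of the meshes used in the proof of \cite[Theorem 4.1]{DXZZ}.

\begin{algorithm}[Multilevel correction]\label{Multi}
Fix $L\ge1$.
\begin{enumerate}
\item Solve \eqref{Discrete} on $V_{h_1}$ and select an eigenpair $(\lambda_{h_1},u_{h_1})$.
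\item For $k=2,\dots,n$, obtain $(\lambda_{h_k},u_{h_k})$ from $(\lambda_{h_{k-1}},u_{h_{k-1}})$ by $L$ steps of
Algorithm \ref{Step} with the spaces $V_H$ and $V_{h_k}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{Multilevel}
Let $C$ and $q$ be as in Theorem \ref{Main}. Suppose that \eqref{Levels} holds and that every eigenpair selected in
Algorithm \ref{Multi} matches $(\lambda,u)$. Then, with $\mu$ as in Corollary \ref{Many},
\begin{equation}\label{Final}
\|u-u_{h_n}\|_a\le\mu\sum_{k=0}^{n-1}(\beta\gamma^L)^k\,\delta(u,V_{h_n}).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{Levels}, Lemma \ref{Key} applies to $W=V_{h_1}$ and gives
$\|\lambda u-\lambda_{h_1}u_{h_1}\|_b\le C\eta_a(V_H)\delta(u,V_{h_1})$. So the first pair satisfies \eqref{Input},
and \eqref{Source} yields $\|u-u_{h_1}\|_a\le(1+q)\delta(u,V_{h_1})\le\mu\,\delta(u,V_{h_1})$.
Applying Corollary \ref{Many} on each level in turn, we find
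\[
\|u-u_{h_n}\|_a\le\mu\sum_{k=1}^n\gamma^{(n-k)L}\delta(u,V_{h_k}).
\]
Since $\delta(u,V_{h_k})\le\beta^{n-k}\delta(u,V_{h_n})$, this proves \eqref{Final}.
\end{proof}

The bounds in Corollary \ref{Many} and Theorem \ref{Multilevel} increase with $\gamma$ and $\zeta$.
Taking $C=\bar C_\lambda$ and summing the geometric series therefore gives
\cite[Corollary 3.1 and Theorem 4.1]{DXZZ}. If $\beta\gamma^L<1$, the constant in \eqref{Final} is bounded
independently of $n$.

\section{Conclusions}
Under the assumptions used in \cite{DXZZ}, the error estimates for the nonnested augmented subspace method follow from
two standard linear estimates, one comparison of $L^2$ coefficients and the distance formula for an inversion.
The proof allows $\bar C_\lambda$ to be replaced by $2\max\{\lambda,1/\delta_\lambda\}$, and the factor
$1/(1-q)$ by $1+q$. The coarse eigenvalue no longer enters the constants, so eigenvalues on the nonnested spaces
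$V_H$ and $V_{h_1}$ never have to be compared. As in \cite{DXZZ}, the estimates concern the Galerkin eigenfunction in
$V_{H,h}$. The quadrature and the interpolation onto $V_h$ used in the implementation there are not analyzed.

\end{document}
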